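\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{EC}{EC}
\newtheorem{LC}{LC}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fa}{\mathbb{F}_{\mathrm{all}}}
\newcommand{\Fl}{\mathbb{F}_{\mathrm{lc}}}
\newcommand{\Ft}{\mathbb{F}_{\mathrm{tail}}}
\newcommand{\Fs}{\mathbb{F}_{\mathrm{str}}}

\title{Exact existence and uniqueness conditions in paired comparison models, with and without strict log-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic paired comparison models in which the strengths of the objects and the boundaries of the options are estimated by maximum likelihood. Gyarmati, Orb\'an-Mih\'alyk\'o and Mih\'alyk\'o gave a sufficient condition for a unique estimator in the case of three options and a smooth, strictly log-concave density. The necessary and sufficient conditions found since then keep strict log-concavity. We determine what happens without it. For three or more options and every positive symmetric log-concave density, we give a necessary and sufficient condition for existence and uniqueness. For three options, we characterize the patterns of observed results that guarantee uniqueness for all these densities, and those that guarantee it for the densities without an exponential tail. We also prove converses. Among continuous, strictly increasing, symmetric distribution functions, the theorem of Gyarmati et al.\ holds exactly for those with a strictly log-concave density. If there is no log-concave density, then even complete data on four objects can have two maximizers with conflicting rankings.
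\end{abstract}

\section{Introduction}

Paired comparisons are a standard tool for rating objects that are hard to measure directly. They are used in sports, in psychology and in preference studies; see \citet{Cat} for a review. The stochastic approach goes back to \citet{Thu}, who assigned a Gaussian latent variable to each object. The logistic version is due to \citet{BT}. A third option, ``equal'', was added by \citet{GD} and \citet{RK}, and longer scales were treated by \citet{Agr}. These models are usually fitted by maximum likelihood, so one needs to know whether the maximum likelihood estimator (MLE) exists and is unique.

For two options and the logistic distribution, \citet{Ford} showed that this happens exactly when the graph of the wins is strongly connected. Other distributions are covered by \citet{NPP} and \citet{GOM}. For three options, sufficient conditions were given by \citet{Dav}, in a modified model, and by \citet{OMK}. The main theorem of \citet{GOM} is a common generalization of these two conditions, valid for smooth, strictly log-concave densities. A necessary and sufficient condition in that setting was found by \citet{GMOM}.

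There is a parallel theory for categorical regression. \citet{Pra} and \citet{Bur} showed that a log-concave density makes the ordinal log-likelihood concave. \citet{Kau} obtained necessary and sufficient conditions when each term of the log-likelihood is, in each direction, either strictly concave or affine. He also treated positive cell counts. The most general result we know is that of \citet{SHR}, which extends the overlap criterion of \citet{Sil} and \citet{AA}. It characterizes existence by a linear program in a class of models containing the cumulative link models, and it gives uniqueness for positive, strictly log-concave densities.

Thus existence is well understood, but for general data the uniqueness results rest on a strictness assumption. This assumption excludes, for example, the Laplace distribution, which arises from exponential latent variables. It is also natural to ask whether the assumption is needed at all. The converses in \citet{Pra} concern concavity, and a function that is not concave may still have a single maximizer. We answer these questions as follows.

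\begin{itemize}
\item For any number $s\ge3$ of options and every positive symmetric log-concave density, we give a necessary and sufficient condition for a unique MLE (Theorems \ref{T1} and \ref{T2}).
\item For three options, we find exactly which patterns of observed results guarantee a unique MLE in two classes larger than the strictly log-concave one (Theorem \ref{T3}).
\item For each of the earlier three-option conditions, and for the new conditions on patterns, we find the exact class of distributions for which it guarantees a unique MLE (Theorem \ref{T4}).
\end{itemize}

Theorem \ref{T1} is preparatory. It is a graph form of the overlap criterion, and for three options its condition is that of \citet{GMOM}. The main results are Theorems \ref{T2}, \ref{T3} and \ref{T4}.

Section \ref{S2} introduces the model, and Section \ref{S3} states the conditions. Section \ref{S4} compares them by the distributions that they can handle. A summary follows, and the proofs are in the Appendix.

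\section{The investigated model}\label{S2}

There are $n\ge2$ objects with strengths $m_1,\dots,m_n$, and $s\ge3$ ordered options. The options are separated by the cut points
\[
-\infty=t_0<t_1<\dots<t_{s-1}<t_s=\infty,\qquad t_{s-k}=-t_k .
\]
Put $q=\lfloor(s-1)/2\rfloor$. The positive cut points are denoted by $d_1<\dots<d_q$, and the gaps by $g_l=d_l-d_{l-1}$, where $d_0=0$. Options $1$ and $s$ are called \emph{extreme}. For $s=3$ the options are ``worse'', ``equal'' and ``better'', and the finite cut points are $\pm d$.

A comparison of $i$ with $j$ results in option $k$ if $m_i-m_j+\eta$ lies between $t_{k-1}$ and $t_k$, where $\eta$ has the distribution function $F$. With $x=m_i-m_j$, the probability of this event is
\[
p_k(x,d)=F(t_k-x)-F(t_{k-1}-x).
\]
Let $A_{i,j,k}=A_{j,i,s+1-k}$ be the number of such results. For independent comparisons the log-likelihood is
\begin{equation}\label{ell}
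\ell(m,d)=\sum_{i<j}\sum_{k=1}^sA_{i,j,k}\log p_k(m_i-m_j,d).
\end{equation}
It is maximized over $\Theta=\{(m,d):m_1=0,\ 0<d_1<\dots<d_q\}$. Adding a constant to all strengths does not change $\ell$, and we use this without comment to restore $m_1=0$. The data are \emph{evaluable} if $\ell$ has exactly one maximizer in $\Theta$.

A \emph{judgment} is a triple $(i,j,k)$ with $A_{i,j,k}>0$; it is identified with $(j,i,s+1-k)$. The set of all judgments is the \emph{pattern} of the data. The data are \emph{complete} if $A_{i,j,k}>0$ for all $i\ne j$ and all $k$. The \emph{window} of $(i,j,k)$ at $(m,d)$ is the open interval $(t_{k-1}-x,\,t_k-x)$. Reversing the triple reflects the window in $0$.

We use four classes of distribution functions, $\Fa\supset\Fl\supset\Ft\supset\Fs$.
\begin{itemize}
\item $\Fa$: $F$ is continuous and strictly increasing on $\R$, and $F(-y)=1-F(y)$.
\item $\Fl$: in addition, $F$ has a density $f=e^{\psi}$ with $\psi:\R\to\R$ concave.
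\item $\Ft$: in addition, $\psi$ is not affine on any half-line.
\item $\Fs$: in addition, $\psi$ is strictly concave.
\end{itemize}
The class used by \citet{GOM} consists of the three times continuously differentiable members of $\Fs$. The Laplace distribution, $f(y)=e^{-|y|}/2$, belongs to $\Fl\setminus\Ft$. A log-concave density with a flat top and Gaussian tails belongs to $\Ft\setminus\Fs$. The Student and Cauchy distributions belong to $\Fa\setminus\Fl$.

\section{Conditions for the existence and uniqueness}\label{S3}

We first recall the three sets of conditions for $s=3$ compared by \citet{GOM}. Each requires at least one ``equal'' judgment. Draw an arc from $i$ to $j$ if $i$ was judged ``better'' than $j$. The further requirements are these.
\begin{itemize}
\item DC: the ``better'' arcs form a strongly connected graph.
\item MC: some pair has both a ``better'' and a ``worse'' result, and such pairs, together with the pairs having an ``equal'' result, connect all objects.
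\item SC: the ``better'' arcs contain a directed cycle, and the graph is strongly connected once each ``equal'' judgment is added as two opposite arcs.
\end{itemize}
Both DC and MC imply SC. Theorem 4 of \citet{GOM} says that SC implies evaluability for the smooth members of $\Fs$.

For general $s$, define a directed multigraph $G$ on the objects. For every ordered pair $(i,j)$ and every $k\ge2$ with $A_{i,j,k}>0$, it has an arc $e$ from $i$ to $j$ with threshold $t(e)=t_{k-1}$. So an extreme judgment gives one arc, from the winner to the loser, and any other judgment gives two opposite arcs.

Write $t(e)=c(e)\cdot g$. Here $c(e)=\pm(1,\dots,1,0,\dots,0)\in\mathbb Z^q$, with $l$ ones, if $t(e)=\pm d_l$ for $0\le l\le q$. For a directed cycle $Z$, possibly of length two, put $c(Z)=\sum_{e\in Z}c(e)$. The following three conditions together are denoted by EC.

\begin{EC}\label{E1}
For every option $k$ there is an ordered pair $(i,j)$ with $A_{i,j,k}>0$.
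\end{EC}
\begin{EC}\label{E2}
The graph $G$ is strongly connected.
\end{EC}
\begin{EC}\label{E3}
There are at most $q$ directed cycles $Z_h$ and weights $w_h\ge0$ such that every coordinate of $\sum_hw_hc(Z_h)$ is positive.
\end{EC}

\begin{theorem}\label{T1}
Let $F\in\Fa$. The set of maximizers of $\ell$ is non-empty and bounded if and only if EC holds. In particular, EC is necessary for evaluability.
\end{theorem}

The proof is in Appendix \ref{AppA}. For $s=3$, condition EC \ref{E3} asks for a cycle with more ``better'' than ``equal'' arcs, as in \citet{GMOM}. In particular, SC implies EC.

Outside $\Fs$, none of the conditions above guarantees uniqueness, and uniqueness may depend on the counts as well as on the pattern.

\begin{example}\label{X1}
Let $s=n=3$, let $F$ be the Laplace distribution, and take
\[
A_{1,2,1}=A_{1,2,2}=A_{1,2,3}=A_{2,3,1}=A_{2,3,3}=1 .
\]
Then DC, MC, SC and EC hold. Put $w=F(-d)=e^{-d}/2$ and $x=m_2-m_3$. We have $F(y)\le e^y/2$, with equality exactly for $y\le0$. So the pair $(2,3)$ contributes the factor $F(x-d)F(-x-d)\le w^2$ to the likelihood, with equality exactly for $|x|\le d$. The factor of the pair $(1,2)$ is even and log-concave in $m_1-m_2$, so its maximum is $w^2(1-2w)$. The product is largest at $w=2/5$. Hence every point with
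\[
d=\log(5/4),\qquad m_1=m_2=0,\qquad |m_3|\le d
\]
is a maximizer. Object 3 can be ranked first or last.
\end{example}

Now let $F\in\Fl$. Then $\ell$ is concave, so under EC a maximizer $(m^*,d^*)$ is obtained from a convex optimization problem. Define a directed graph $H$ on the objects. It has an arc from $i$ to $j$ if some judgment $(i,j,k)$, with window $(a,b)$ at $(m^*,d^*)$, has the following property:
\begin{equation}\label{Hdef}
\text{there is no $\delta>0$ such that $\psi$ is affine on }(a,b+\delta).
\end{equation}

\begin{theorem}\label{T2}
Let $F\in\Fl$ and suppose that EC holds. Then all maximizers have the same cut points. Let $H$ be constructed from any one maximizer. The data are evaluable if and only if $H$ is strongly connected.
\end{theorem}

The proof is in Appendix \ref{AppB}. Theorems \ref{T1} and \ref{T2} characterize evaluability for every data set and every $F\in\Fl$. We turn to conditions that can be read from the pattern alone.

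\begin{LC}\label{L1}
The extreme judgments, taken as undirected edges, connect all objects.
\end{LC}

\begin{corollary}\label{C1}
Suppose that EC holds. The data are evaluable in each of the following cases:
\begin{enumerate}
\item[(a)] $F\in\Fs$;
\item[(b)] $F\in\Ft$ and LC \ref{L1} holds;
\item[(c)] $F\in\Fl$, and the pairs on which all $s$ options occur connect all objects.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (a) every judgment gives arcs of $H$ in both directions. In case (b) every extreme judgment does, because its window is a half-line. In case (c), suppose that all options occur on $(i,j)$, but $H$ has no arc from $i$ to $j$. Then $\psi$ is affine on $s$ consecutively overlapping open intervals that cover $\R$. So it is affine on $\R$, which is impossible for a density. In all three cases $H$ is strongly connected.
\end{proof}

Case (a) is the known strictly log-concave case \citep{GMOM,SHR}. Case (c) is close to the result of \citet{Kau} on positive cell counts.

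To see the role of the counts, replace $A_{2,3,3}$ by $2$ in Example \ref{X1}. The derivative of $2\log F(x-d)+\log F(-x-d)$ is at least $1$ for $x\le d$. So $x>d$ at a maximizer, and the window of $(2,3,3)$ contains the kink of $\psi$. Now $H$ is strongly connected, and the same pattern gives a unique MLE.

For three options we can determine exactly which patterns are sufficient. Call a pattern \emph{safe} for a class of distributions if all data with this pattern are evaluable for every $F$ in the class.

A vector $u\in\R^n$ is \emph{generic} if $|u_i-u_j|\notin\{0,1\}$ for all $i\ne j$. It \emph{predicts} that $i$ is ``better'' than $j$ if $u_i-u_j>1$, and that they are ``equal'' if $|u_i-u_j|<1$. Let $G(u)$ be the subgraph of $G$ that keeps all ``better'' arcs and, of the two arcs of each ``equal'' judgment, only the one from the smaller to the larger value of $u$. A generic $u$ is \emph{admissible} if $G(u)$ is strongly connected and has a directed cycle with more ``better'' than ``equal'' arcs.

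\begin{LC}\label{L2}
For every admissible $u$, the observed judgments that $u$ predicts correctly, taken as undirected edges, connect all objects.
\end{LC}

This is a finite condition on the pattern, since only the positions of the differences $u_i-u_j$ relative to $-1$, $0$ and $1$ matter.

\begin{theorem}\label{T3}
Let $s=3$. A pattern is safe
\begin{enumerate}
\item[(a)] for $\Fs$ if and only if it satisfies EC;
\item[(b)] for $\Ft$ if and only if it satisfies EC and LC \ref{L1};
\item[(c)] for $\Fl$ if and only if it satisfies EC, LC \ref{L1} and LC \ref{L2}.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{AppC}. Part (a) is the known case and is listed for comparison. The following examples, all with $n=3$, separate the three levels. The first two are Examples 2 and 4 of \citet{GOM}.

\begin{example}
The pattern $(1,2,1)$, $(1,2,3)$, $(2,3,2)$ satisfies EC but not LC \ref{L1}. It is safe for $\Fs$ and not for $\Ft$.
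\end{example}

\begin{example}
The pattern $(1,2,3)$, $(2,3,3)$, $(1,3,2)$ satisfies EC and LC \ref{L1}, although SC fails. The vector $u=(0.2,0.1,0)$ is admissible and predicts only $(1,3,2)$ correctly. So the pattern is safe for $\Ft$ and not for $\Fl$.
\end{example}

\begin{example}
Take all three options on the pair $(1,2)$, together with $(2,3,2)$ and $(2,3,3)$. Then EC and LC \ref{L1} hold. An admissible $u$ has $u_3<u_2$, since otherwise no arc of $G(u)$ leaves object 3. Hence it predicts one judgment correctly on each of the two pairs. The pattern is safe for $\Fl$, although neither DC nor Corollary \ref{C1}(c) applies.
\end{example}

\section{Comparisons of the scope of the conditions}\label{S4}

\citet{GOM} compared their conditions by how often simulated data satisfy them. We compare the conditions by the set of distributions for which they guarantee evaluability. This set can be found exactly.

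\begin{theorem}\label{T4}
Fix $s\ge3$ and $F\in\Fa$.
\begin{enumerate}
\item[(a)] All data satisfying EC are evaluable if and only if $F\in\Fs$.
\item[(b)] All data satisfying EC and LC \ref{L1} are evaluable if and only if $F\in\Ft$.
\item[(c)] All complete data are evaluable if and only if $F\in\Fl$.
\end{enumerate}
In each case, if $F$ is outside the stated class, there are such data on four objects with two global maximizers that put some two objects in strictly opposite order. For $s=3$, all this remains true with SC or MC as the condition in (a), and with DC as the condition in (b).
\end{theorem}

The proof is in Appendix \ref{AppD}. The theorem does not assume that $F$ has a density. The existence of a density follows from the uniqueness of the MLE.

For $s=3$, complete data satisfy EC, LC \ref{L1} and LC \ref{L2}. So Theorems \ref{T3} and \ref{T4} give Table \ref{tab}.

\begin{table}[h]\centering
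\caption{Matching conditions and classes for three options}\label{tab}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Class & Exact condition on the pattern & Stronger conditions, same class\\\hline
$\Fs$ & EC & SC; MC\\\hline
$\Ft$ & EC, LC \ref{L1} & DC\\\hline
$\Fl$ & EC, LC \ref{L1}, LC \ref{L2} & complete data\\\hline
\end{tabular}
\end{table}

Each row is optimal in both directions: no further pattern is safe for the class, and no further member of $\Fa$ can be added to the class. In the main theorem of \citet{GOM}, smoothness can therefore be dropped, but strict log-concavity cannot be weakened within $\Fa$. Condition DC covers fewer data sets than SC, but strictly more distributions. For the Student and Cauchy models, even complete data can leave the ranking undetermined.

\section{Summary}

We gave a necessary and sufficient condition for the existence and uniqueness of the MLE for every positive symmetric log-concave density and any number $s\ge3$ of options. For three options, we matched three classes of distributions with three conditions on the pattern, and showed that neither side of any match can be enlarged. Log-concavity is exactly what is needed for uniqueness on all complete data.

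Two questions remain open. We have not characterized the safe patterns for $\Ft$ and $\Fl$ when $s\ge4$, where Corollary \ref{C1} gives only sufficient conditions. We also do not know whether LC \ref{L2} can be checked in polynomial time.

\begin{thebibliography}{}

\bibitem[Agresti(1992)]{Agr}
Agresti, A. (1992). Analysis of ordinal paired comparison data. \emph{Applied Statistics}, 41(2):287--297.

\bibitem[Albert and Anderson(1984)]{AA}
Albert, A. and Anderson, J.~A. (1984). On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71(1):1--10.

\bibitem[Bradley and Terry(1952)]{BT}
Bradley, R.~A. and Terry, M.~E. (1952). Rank analysis of incomplete block designs: I. The method of paired comparisons. \emph{Biometrika}, 39:324--345.

\bibitem[Burridge(1981)]{Bur}
Burridge, J. (1981). A note on maximum likelihood estimation for regression models using grouped data. \emph{Journal of the Royal Statistical Society B}, 43(1):41--45.

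\bibitem[Cattelan(2012)]{Cat}
Cattelan, M. (2012). Models for paired comparison data: A review with emphasis on dependent data. \emph{Statistical Science}, 27(3):412--433.

\bibitem[Davidson(1970)]{Dav}
Davidson, R.~R. (1970). On extending the Bradley--Terry model to accommodate ties in paired comparison experiments. \emph{Journal of the American Statistical Association}, 65:317--328.

\bibitem[Ford(1957)]{Ford}
Ford, L.~R., Jr. (1957). Solution of a ranking problem from binary comparisons. \emph{American Mathematical Monthly}, 64(8, part 2):28--33.

\bibitem[Glenn and David(1960)]{GD}
Glenn, W.~A. and David, H.~A. (1960). Ties in paired-comparison experiments using a modified Thurstone--Mosteller model. \emph{Biometrics}, 16(1):86--109.

\bibitem[Gyarmati et~al.(2023)]{GOM}
Gyarmati, L., Orb\'an-Mih\'alyk\'o, \'E., and Mih\'alyk\'o, Cs. (2023). Comparative analysis of the existence and uniqueness conditions of parameter estimation in paired comparison models. arXiv:2306.02737.

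\bibitem[Gyarmati et~al.(2025)]{GMOM}
Gyarmati, L., Mih\'alyk\'o, Cs., Orb\'an-Mih\'alyk\'o, \'E., and Mih\'alyk\'o, A. (2025). Evaluability of paired comparison data in stochastic paired comparison models: Necessary and sufficient condition. arXiv:2502.13617.

\bibitem[Kaufmann(1988)]{Kau}
Kaufmann, H. (1988). On existence and uniqueness of maximum likelihood estimates in quantal and ordinal response models. \emph{Metrika}, 35:291--313.

\bibitem[Noothigattu et~al.(2020)]{NPP}
Noothigattu, R., Peters, D., and Procaccia, A.~D. (2020). Axioms for learning from pairwise comparisons. \emph{Advances in Neural Information Processing Systems}, 33.

\bibitem[Orb\'an-Mih\'alyk\'o et~al.(2019)]{OMK}
Orb\'an-Mih\'alyk\'o, \'E., Mih\'alyk\'o, Cs., and Koltay, L. (2019). Incomplete paired comparisons in case of multiple choice and general log-concave probability density functions. \emph{Central European Journal of Operations Research}, 27(2):515--532.

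\bibitem[Pratt(1981)]{Pra}
Pratt, J.~W. (1981). Concavity of the log likelihood. \emph{Journal of the American Statistical Association}, 76:103--106.

\bibitem[Rao and Kupper(1967)]{RK}
Rao, P.~V. and Kupper, L.~L. (1967). Ties in paired-comparison experiments: A generalization of the Bradley--Terry model. \emph{Journal of the American Statistical Association}, 62:194--204.

\bibitem[Rockafellar(1970)]{Roc}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\bibitem[Sablica et~al.(2026)]{SHR}
Sablica, L., Hornik, K., and Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

\bibitem[Silvapulle(1981)]{Sil}
Silvapulle, M.~J. (1981). On the existence of maximum likelihood estimators for the binomial response models. \emph{Journal of the Royal Statistical Society B}, 43(3):310--313.

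\bibitem[Thurstone(1927)]{Thu}
Thurstone, L.~L. (1927). A law of comparative judgment. \emph{Psychological Review}, 34(4):273--286.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{T1}}\label{AppA}

Step (ST1) follows the compactness argument of \citet{GOM}, including the summation along cycles. Steps (ST2) and (ST3) exhibit separating directions, as in the overlap criterion. Note that the option whose upper cut point is $d_l$ has length $g_l$, except that the length is $2g_1$ when $s$ is odd and $l=1$.

\medskip\noindent
(ST1) \emph{EC is sufficient.} Fix $\theta^0\in\Theta$, and let $K=\{\theta\in\Theta:\ell(\theta)\ge\ell(\theta^0)\}$. No term of (\ref{ell}) is positive. So on $K$ every judgment has probability at least $\varepsilon=e^{\ell(\theta^0)}\in(0,1)$. The judgment that gives an arc $e$ from $i$ to $j$ has probability at most $F(m_i-m_j-t(e))$. Hence, on $K$,
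\begin{equation}\label{arc}
t(e)-(m_i-m_j)\le B:=-F^{-1}(\varepsilon).
\end{equation}
Summing along a cycle $Z$ gives $c(Z)\cdot g\le B|Z|$. By EC \ref{E3} and $g>0$, the vector $g$ is bounded on $K$. Now (\ref{arc}) gives $m_j-m_i\le B+d_q$ on every arc, so $m$ is bounded by EC \ref{E2} and $m_1=0$. By EC \ref{E1} and the uniform continuity of $F$, each $g_l$ is bounded away from zero on $K$. Thus $K$ lies in a compact subset of $\Theta$. As $\ell$ is continuous, the set of maximizers is non-empty and bounded.

\medskip\noindent
(ST2) \emph{EC \ref{E2} and EC \ref{E1} are necessary.} Suppose from now on that the set of maximizers is bounded and contains $(m,d)$. If EC \ref{E2} fails, some non-empty proper set $S$ of objects is entered by no arc. Every judgment between $S$ and its complement is then extreme and favours the member of $S$. Raising all strengths in $S$ by any common amount does not decrease $\ell$. This contradicts boundedness.

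In particular, some option occurs. The set of options that occur is invariant under $k\mapsto s+1-k$. If EC \ref{E1} fails, some cut point separates an option that occurs from one that does not. By the symmetry, this cut point is not $0$, and we may take it to be some $d_l$. Move $d_l$ slightly into the unused option, and move $-d_l$ accordingly. Only unused options shrink, and a used one grows. So $\ell$ increases, a contradiction.

\medskip\noindent
(ST3) \emph{EC \ref{E3} is necessary.} Suppose that it fails. Put
\[
\Delta=\Big\{\gamma\in\R^q:\gamma\ge0,\ \sum_l\gamma_l=1\Big\},\qquad
\Delta_Z=\{\gamma\in\Delta:c(Z)\cdot\gamma\le0\}.
\]
Any $q$ or fewer of the sets $\Delta_Z$ have a common point. Otherwise $\min_{\gamma\in\Delta}\max_hc(Z_h)\cdot\gamma>0$, and the minimax theorem supplies the weights of EC \ref{E3}. Since $\Delta$ has dimension $q-1$, Helly's theorem gives a point $\gamma$ lying in every $\Delta_Z$.

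Give the arc $e$ the length $-c(e)\cdot\gamma$. No cycle has negative length, so the distances $v_j$ from object 1 are well defined. They satisfy $v_1=0$, and $v_i-v_j\ge c(e)\cdot\gamma$ for every arc $e$ from $i$ to $j$.

Replace $(m,g)$ by $(m+v,g+\gamma)$. None of the quantities $t(e)-(m_i-m_j)$ increases. Every finite lower end of a window is one of these quantities, and every finite upper end is the negative of one. So each new window contains the old one. Choose $l$ with $\gamma_l>0$. The option ending at $d_l$ occurs by EC \ref{E1}, and it becomes strictly longer. Hence $\ell$ increases, a contradiction. \qed

\section{Proof of Theorem \ref{T2}}\label{AppB}

Let $F\in\Fl$. Then $f$ is positive, locally Lipschitz and even, and it is non-increasing on $[0,\infty)$ with limit $0$. In particular, $\ell$ is continuously differentiable. If $\psi$ is affine with slope $\lambda$ on an interval containing $(a,b)$ and $(a+\tau,b+\tau)$, then
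\begin{equation}\label{slide}
F(b+\tau)-F(a+\tau)=e^{\lambda\tau}\big(F(b)-F(a)\big).
\end{equation}

\noindent
(ST1) We examine a single term of $\ell$. The concavity in the next lemma is due to \citet{Pra} and \citet{Bur}. We need the case of equality, without smoothness.

\begin{lemma}\label{one}
Let $a(\tau)=a_0+\alpha\tau<b(\tau)=b_0+\beta\tau$ for $\tau\in(0,1)$. One endpoint may be infinite, and then its slope is taken to be $0$. Put $P=F(b)-F(a)$. Then $\log P$ is concave in $\tau$. If it is affine, then:
\begin{enumerate}
\item[(i)] $\alpha=\beta$, provided that both endpoints are finite;
\item[(ii)] $\psi$ is affine on $\bigcup_\tau(a(\tau),b(\tau))$, provided that $(\alpha,\beta)\ne(0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi'$ be the right derivative of $\psi$, which is non-increasing. Below, terms containing $f$ at an infinite endpoint are omitted. Put
\[
\mu=\frac{f(b)-f(a)}{P}=\frac1P\int_a^b\psi'f .
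\]
This is a weighted mean of $\psi'$ over $(a,b)$. So $\mu\le\psi'(a)$ if $a$ is finite, and $\mu\ge\psi'(b)$ if $b$ is finite. Equality in either inequality forces $\psi$ to be affine on $(a,b)$.

The derivative $P'=\beta f(b)-\alpha f(a)$ is locally Lipschitz. For almost every $\tau$ we have $P''=\beta^2f(b)\psi'(b)-\alpha^2f(a)\psi'(a)$, and expanding gives
\begin{align*}
P'^2-PP''={}&f(a)f(b)(\alpha-\beta)^2\\
&+P\beta^2f(b)\big(\mu-\psi'(b)\big)+P\alpha^2f(a)\big(\psi'(a)-\mu\big).
\end{align*}
The left side is $-P^2(\log P)''$, and the three terms on the right are non-negative. Since $(\log P)'$ is locally Lipschitz, $\log P$ is concave.

If $\log P$ is affine, all three terms vanish for almost every $\tau$. The first term gives (i). If $(\alpha,\beta)\neq(0,0)$, the other two show that $\psi$ is affine on $(a(\tau),b(\tau))$ for a dense set of $\tau$. These open intervals cover the union in (ii), which is an interval. So $\psi$ is locally affine, hence affine, on it.
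\end{proof}

\noindent
(ST2) We compare two maximizers. In the next lemma the positive counts may be arbitrary positive real numbers.

\begin{lemma}\label{two}
The function $\ell$ is concave on $\Theta$. Suppose that EC \ref{E1} holds and that $(m,d)$ and $(m+v,d')$ are maximizers. Then $d=d'$. For each judgment $(i,j,k)$ with $v_i\ne v_j$, the function $\psi$ is affine on the convex hull of its two windows.
\end{lemma}

\begin{proof}
By Lemma \ref{one}, each term of $\ell$ is concave. On the segment between the maximizers the sum is constant, so each term is affine. By EC \ref{E1} and (i), every bounded option has constant length along the segment, so $d=d'$. Each window is therefore translated along the segment, and (ii) gives the last claim.
\end{proof}

\noindent
(ST3) \emph{If $H$ is strongly connected, the maximizer is unique.} Let $(m^*+v,d^*)$ be a maximizer. If $v_i<v_j$, the windows of the ordered pair $(i,j)$ move to the right by $\delta=v_j-v_i$. By Lemma \ref{two}, property (\ref{Hdef}) then fails for each of them. So $v_i\ge v_j$ whenever $H$ has an arc from $i$ to $j$. Strong connectivity and $v_1=0$ give $v=0$.

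\medskip\noindent
(ST4) \emph{Otherwise it is not unique.} There is a non-empty proper set $S$ of objects that no arc of $H$ leaves. Lower all strengths in $S$ by $\tau$. For $i\in S$ and $j\notin S$, the windows of $(i,j)$ move to the right by $\tau$. The terms within $S$ and within its complement do not change. By the definition of $H$ and (\ref{slide}), $\ell$ is affine in $\tau$ on some interval $[0,\delta]$. Its derivative at $\tau=0$ vanishes, because $(m^*,d^*)$ is a maximizer. So all these points are maximizers. \qed

\section{Proof of Theorem \ref{T3}}\label{AppC}

EC is necessary in all three parts by Theorem \ref{T1}. Sufficiency in (a) and (b) is Corollary \ref{C1}. We assume EC and prove three things: sufficiency in (c), the necessity of LC \ref{L2} for $\Fl$, and the necessity of LC \ref{L1} for $\Ft$, and hence for $\Fl$.

A \emph{circulation} is a non-negative function on the arcs whose inflow and outflow agree at each object. Every circulation is a non-negative combination of directed cycles.

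\medskip\noindent
(ST1) \emph{The likelihood equations as a circulation.} Let $F\in\Fl$. Suppose that the arc $e$ from $i$ to $j$ comes from a judgment with count $A$ and probability $p$. Put
\[
y(e)=A\,f\big(m_i-m_j-t(e)\big)/p>0 .
\]
With $x=m_i-m_j$, the probability of ``better'' is $F(x-d)$, and that of ``equal'' is $F(x+d)-F(x-d)$. So $\partial\ell/\partial m_i$ is the outflow minus the inflow of $y$ at $i$, and $\partial\ell/\partial d$ is the sum of $y$ over the ``equal'' arcs minus its sum over the ``better'' arcs. By concavity, $(m,d)$ is a maximizer exactly when $y$ is a circulation and
\begin{equation}\label{bal}
\sum_{e\text{ better}}y(e)=\sum_{e\text{ equal}}y(e).
\end{equation}
For an ``equal'' judgment, the net flow from $i$ to $j$ and the total flow on its two arcs are, respectively,
\begin{equation}\label{net}
A\,\frac{f(x+d)-f(x-d)}{p}\qquad\text{and}\qquad A\,\frac{f(x+d)+f(x-d)}{p}.
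\end{equation}
Since $f$ is even and unimodal, the net flow from $i$ to $j$ can be positive only if $m_i<m_j$.

\medskip\noindent
(ST2) \emph{Sufficiency in (c).} Suppose that LC \ref{L1} holds and that there are two maximizers for some $F\in\Fl$. We show that LC \ref{L2} fails. Let $(m,d)$ be their midpoint, which is also a maximizer. Let $v$ be the difference of their strength vectors, and let $S$ be the set on which $v$ is largest. By Lemma \ref{two} and $v_1=0$, the vector $v$ is not constant, so $S$ is a proper subset.

Call a judgment between $S$ and its complement \emph{crossing}. By Lemma \ref{two}, $\psi$ is affine on an open interval containing the closure of the window, at $(m,d)$, of each crossing judgment. We use two facts. On a half-line of affinity the slope of $\psi$ is non-zero, since $f$ is integrable. On an open interval of affinity containing $0$ the slope is zero, since $\psi$ is even.

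A crossing ``better'' judgment $(i,j,3)$ has the window $(d-m_i+m_j,\infty)$. By the two facts, its closure does not contain $0$, so $m_i-m_j<d$. There are two cases.

\emph{Case 1: every crossing ``equal'' judgment has $|m_i-m_j|>d$.} Let $u$ be a sufficiently small generic perturbation of $m/d$.

\emph{Case 2: some crossing ``equal'' judgment has $|m_i-m_j|\le d$.} The closure of its window contains $0$ and has length $2d$. So the even function $\psi$ is constant on an open interval containing $[-d,d]$. An open half-line of affinity cannot meet this interval. Hence every crossing judgment $(i,j,3)$ has $d-m_i+m_j>d$, that is, $m_i<m_j$. Perturb $m$ slightly to make its coordinates distinct. Let $u$ be a positive multiple of the result, so large that $|u_i-u_j|>1$ for all $i\ne j$.

In both cases $u$ is generic, it predicts no crossing judgment correctly, and $m_i<m_j$ implies $u_i<u_j$. It remains to show that $u$ is admissible.

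Take the circulation $y$ at $(m,d)$, and cancel the opposite flows on the two arcs of each ``equal'' judgment. By (ST1), this gives a circulation $z$ supported in $G(u)$ and positive on every ``better'' arc. So every ``better'' arc lies on a cycle of $G(u)$, and its two ends are in the same strong component. By LC \ref{L1}, $G(u)$ is strongly connected.

There is at least one ``equal'' judgment, so the cancellation strictly reduces the right side of (\ref{bal}). Therefore
\begin{equation}\label{excess}
\sum_{e\text{ better}}z(e)>\sum_{e\text{ equal}}z(e).
\end{equation}
Some cycle in a decomposition of $z$ thus has more ``better'' than ``equal'' arcs. So $u$ is admissible, and LC \ref{L2} fails.

\medskip\noindent
(ST3) \emph{From real weights to integer counts.} The constructions below first give real values for the counts. At a given parameter point, call a judgment \emph{free} if $\psi$ is affine on an open interval containing the closure of its window. Call it \emph{fixed} if $\psi$ is not affine on its window.

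\begin{lemma}\label{round}
Let $F\in\Fl$, and let $\theta^*$ be a maximizer for positive real weights on a pattern satisfying EC. Suppose that every judgment is free or fixed at $\theta^*$, that the free judgments have rational weights, and that the fixed judgments do not connect all objects. Then some data with integer counts and the same pattern are not evaluable for $F$.
\end{lemma}

\begin{proof}
Let $V$ be the space of directions $(v,0)$ such that $v_1=0$ and $v$ is constant on each component of the graph of the fixed judgments. Then $V\ne\{0\}$. Let $W$ be a complement of $V$ in the space of directions of $\Theta$.

The fixed terms of $\ell$ are invariant along $V$. By (\ref{slide}), in some neighbourhood $U$ of $\theta^*$, each free term is a linear function of $m$ plus a function of $d$. So the derivatives of $\ell$ along $V$ are constant on $U$. They vanish at $\theta^*$, hence on all of $U$. This remains true when the weights of the fixed judgments are changed.

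By Lemma \ref{two}, every maximizer lies in $\theta^*+V$. So $\theta^*$ is the only maximizer in $\theta^*+W$. Take a closed ball $B\subset U$ of the affine space $\theta^*+W$, centred at $\theta^*$. Then $\ell(\theta^*)$ exceeds the maximum of $\ell$ on the boundary sphere. This strict inequality persists when the weights of the fixed judgments are replaced by sufficiently close positive rationals.

The new log-likelihood attains its maximum over $B$ at a relatively interior point. There its derivatives along both $W$ and $V$ vanish, so by concavity this point is a global maximizer. Its small translates along $V$ are maximizers too. Multiplying all weights by a common denominator completes the proof.
\end{proof}

\noindent
(ST4) \emph{LC \ref{L2} is necessary for $\Fl$.} Let $u$ be admissible, and suppose that the correctly predicted judgments do not connect all objects. Add up cycles that cover all arcs of $G(u)$, and add a large multiple of a cycle with more ``better'' than ``equal'' arcs. This gives an integer circulation $z$, positive on all of $G(u)$, that satisfies (\ref{excess}).

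Let $F$ be the Laplace distribution, and put $m=du$, where $d>0$ is chosen below. For an arc $e$ of $G(u)$ from $i$ to $j$, with $x=m_i-m_j$, give its judgment the weight
\begin{equation}\label{wts}
A=\frac{z(e)\,p}{f(x-d)}\ \text{ (``better''),}\qquad
A=\frac{z(e)\,p}{f(x+d)-f(x-d)}\ \text{ (``equal'').}
\end{equation}
On an ``equal'' arc of $G(u)$ we have $u_i<u_j$, and
\[
f(x+d)/f(x-d)=e^{2d\kappa(e)},\qquad \kappa(e)=\min\{1,u_j-u_i\}>0 .
\]
So the weights are positive. The net flows of $y$ equal $z$, hence $y$ is a circulation. By (\ref{net}), equation (\ref{bal}) becomes
\[
\sum_{e\text{ better}}z(e)=\sum_{e\text{ equal in }G(u)}z(e)\coth\big(d\kappa(e)\big).
\]
As $d$ runs from $0$ to $\infty$, the right side decreases continuously from $\infty$ to the right side of (\ref{excess}). So the equation has a solution $d$, and $(m,d)$ is then a maximizer.

The window of a correctly predicted judgment contains $0$, so this judgment is fixed. For every other judgment, the closure of the window avoids $0$, because $u$ is generic. Such a judgment is free. Moreover, all arguments of $f$ in its formula (\ref{wts}) are negative. Since $F=f$ on the negative half-line, its weight is the integer $z(e)$. Lemma \ref{round} shows that the pattern is not safe for $\Fl$.

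\medskip\noindent
(ST5) \emph{LC \ref{L1} is necessary for $\Ft$.} Suppose that LC \ref{L1} fails. As in (ST4), conditions EC \ref{E2} and EC \ref{E3} give a positive circulation on $G$ that satisfies (\ref{excess}). Keep its values $z(e)$ on the ``better'' arcs. Let $T\ge1$ be the number of pairs with an ``equal'' judgment, and let $\zeta^0\in\R^T$ be the vector of net flows on them. We use the convention $\zeta_{ji}=-\zeta_{ij}$.

For $r>1$, minimize $\sum|\zeta_{ij}|^r$ over all net flows on these pairs that, together with $z$, conserve flow at every object. The Lagrange conditions give $u\in\R^n$ such that the minimizer satisfies
\begin{equation}\label{sign}
\operatorname{sign}\zeta_{ij}=\operatorname{sign}(u_j-u_i)
\end{equation}
on each of the $T$ pairs. Moreover,
\[
\|\zeta\|_1\le T^{1-1/r}\|\zeta\|_r\le T^{1-1/r}\|\zeta^0\|_r\le T^{1-1/r}\|\zeta^0\|_1 .
\]
So, for $r$ close to $1$,
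\begin{equation}\label{ex2}
\|\zeta\|_1<\sum_{e\text{ better}}z(e).
\end{equation}
Fix this $u$. Flow conservation, $z>0$, (\ref{sign}) and (\ref{ex2}) form a solvable homogeneous system of linear equations and strict inequalities with integer coefficients. We may therefore take $z$ and $\zeta$ to be integral.

Let $T_0$ be the number of the pairs with $\zeta_{ij}=0$. Choose $d>0$ such that
\begin{equation}\label{dd}
\|\zeta\|_1\coth d+T_0/d=\sum_{e\text{ better}}z(e).
\end{equation}
This is possible by (\ref{ex2}), since the left side decreases continuously from $\infty$ to $\|\zeta\|_1$. Let $m$ be a positive multiple of $u$ such that every non-zero $|m_i-m_j|$ exceeds $3d$. Take $R>2d+\max_{i,j}|m_i-m_j|$, and define $F\in\Ft$ by
\[
\psi(\xi)=\mathrm{const}-(|\xi|-2d)_+-\big((|\xi|-R)_+\big)^2 .
\]

Every ``better'' judgment is fixed, and we give it the weight in (\ref{wts}). Every ``equal'' judgment is free, and we weight it as follows.
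\begin{itemize}
\item If $\zeta_{ij}=0$, then $m_i=m_j$, and $[-d,d]$ lies inside the flat part of $\psi$. Take the weight $1$. By (\ref{net}), the net flow is $0$ and the total flow is $1/d$.
\item If $\zeta_{ij}>0$, then $x=m_i-m_j<-3d$. So $[x-d,x+d]\subset(-R,-2d)$, where $\psi$ has slope $1$. Take the weight $\zeta_{ij}$. By (\ref{net}), the net flow is $\zeta_{ij}$ and the total flow is $\zeta_{ij}\coth d$.
\end{itemize}
Thus $y$ is a circulation, and (\ref{dd}) is (\ref{bal}). So $(m,d)$ is a maximizer. The fixed judgments do not connect all objects, because LC \ref{L1} fails. By Lemma \ref{round}, the pattern is not safe for $\Ft$. \qed

\section{Proof of Theorem \ref{T4}}\label{AppD}

If all options occur on one pair, then EC \ref{E1} holds. So does EC \ref{E3}, because the two extreme judgments form a cycle with $c(Z)=(2,\dots,2)$. Hence complete data satisfy EC and LC \ref{L1}; for $s=3$ they also satisfy DC, MC and SC. Furthermore, each of DC, MC and SC implies EC, and DC implies LC \ref{L1}. All the ``if'' statements now follow from Corollary \ref{C1}.

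For the converses we use symmetric data, as in the classical example of two Cauchy observations with two location estimates. Large counts will force a symmetric maximizer to approach a prescribed point.

\medskip\noindent
(ST1) \emph{The data.} Let $n=4$. Fix $x\in\R$, a vector $d$ with $0<d_1<\dots<d_q$, and an option $k\ge2$. Put $\pi_h=p_h(x,d)>0$. For a positive integer $N$, the \emph{basic data} are
\[
A_{1,2,h}=A_{3,4,h}=\lceil N^2\pi_h\rceil\quad(1\le h\le s),\qquad A_{1,4,k}=A_{3,2,k}=N .
\]
The \emph{completed data} have one further result of each option on each of the six pairs. Both data sets satisfy EC, so they have maximizers by Theorem \ref{T1}.

Both are invariant under the permutation $(1\,3)(2\,4)$. Call a maximizer \emph{symmetric} if $m_1=m_3$ and $m_2=m_4$. If a maximizer is not symmetric, then it and its permuted image order the objects $1,3$ or the objects $2,4$ in strictly opposite ways. So it suffices to find a maximizer that is not symmetric.

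\medskip\noindent
(ST2) \emph{Symmetric maximizers converge.}

\begin{lemma}\label{conv}
For either family of data, suppose that $(m^N,d^N)$ is a symmetric maximizer for each $N$, and put $x_N=m_1^N-m_2^N$. Then $x_N\to x$ and $d^N\to d$.
\end{lemma}

\begin{proof}
No term of $\ell$ is positive, so
\[
\ell(m^N,d^N)\le2N^2\sum_h\pi_h\log p_h(x_N,d^N).
\]
At $m=(0,-x,0,-x)$ and $d$, the value of $\ell$ is $2N^2\sum_h\pi_h\log\pi_h+O(N)$. Comparing the two gives
\[
\sum_h\pi_h\log\frac{\pi_h}{p_h(x_N,d^N)}=O(1/N).
\]
By Pinsker's inequality, $p_h(x_N,d^N)\to\pi_h$ for each $h$. Take partial sums and apply the continuous function $F^{-1}$. This gives $t_h^N-x_N\to t_h-x$ for $1\le h\le s-1$. Adding the cases $h=1$ and $h=s-1$ gives $x_N\to x$, and then $d^N\to d$.
\end{proof}

\noindent
(ST3) \emph{The converse in (c).} Suppose that all maximizers of all the completed data with $k=2$ are symmetric. We show that $F\in\Fl$.

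Fix $\tau\in\R$, and add $\tau$ to $m_1^N$ and $m_2^N$. The terms of the pairs $(1,2)$ and $(3,4)$ do not change. The differences $m_1-m_4$ and $m_3-m_2$ become $x_N+\tau$ and $x_N-\tau$. By Lemma \ref{conv}, the terms added in the completion change by $O(1)$. Since $\ell$ cannot increase, dividing by $N$ and letting $N\to\infty$ gives
\[
\log p_2(x+\tau,d)+\log p_2(x-\tau,d)\le2\log p_2(x,d).
\]
This holds for all $x$, $\tau$ and $d$. By continuity, $p_2(\cdot,d)$ is log-concave. The length of option 2 can be any positive number. Hence the positive probability density
\[
f_\varepsilon(y)=\big(F(y+\varepsilon)-F(y)\big)/\varepsilon
\]
is log-concave for every $\varepsilon>0$. Since $F$ is continuous, for all finite $a<b$,
\begin{equation}\label{lim}
\int_a^bf_\varepsilon\to F(b)-F(a)\qquad(\varepsilon\to0).
\end{equation}

Fix $R>0$, and put $\rho=(F(R+1)-F(R))/2>0$. For small $\varepsilon$, (\ref{lim}) shows that $f_\varepsilon\ge\rho$ at some point of $[R,R+1]$ and at some point of $[-R-1,-R]$. By log-concavity, $f_\varepsilon\ge\rho$ on $[-R,R]$. For $y\in[-R,R]$, log-concavity then gives $f_\varepsilon\ge\sqrt{\rho f_\varepsilon(y)}$ on $[(y-R)/2,(y+R)/2]$. This interval has length $R$ and $\int f_\varepsilon=1$, so $f_\varepsilon(y)\le1/(\rho R^2)$.

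Thus the concave functions $\log f_{1/N}$ are pointwise bounded. A pointwise bounded sequence of finite concave functions on $\R$ has a subsequence that converges locally uniformly to a finite concave function \citep[Theorem 10.9]{Roc}. Call the limit $\psi$. By (\ref{lim}), $e^\psi$ is a density of $F$, so $F\in\Fl$.

This proves the converse in (c). Complete data satisfy all conditions in the theorem, so it also proves the converses in (a) and (b) when $F\notin\Fl$.

\medskip\noindent
(ST4) \emph{The converses in (a) and (b) for $F\in\Fl$.} We now use the basic data.
\begin{itemize}
\item If $F\notin\Fs$, then $\psi$ is affine on some non-empty open interval $U$. Take $k=2$, and choose $x$ and $d$ with $[t_1-x,t_2-x]\subset U$. The data satisfy EC, and for $s=3$ also MC and SC.
\item If $F\notin\Ft$, then by symmetry $\psi$ is affine on some half-line $U=(R,\infty)$. Take $k=s$, and choose $x$ and $d$ with $d_q-x>R$. The data satisfy EC and LC \ref{L1}, and for $s=3$ also DC.
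\end{itemize}
In either case, suppose that all maximizers are symmetric for every $N$. By Lemma \ref{conv}, for large $N$ the closure of the common window of $(1,4,k)$ and $(3,2,k)$ lies in $U$. Add a small $\tau\ne0$ to $m_1^N$ and $m_2^N$. The two windows move by $\tau$ in opposite directions within $U$. By (\ref{slide}), their probabilities are multiplied by reciprocal factors. Their counts are equal, and no other term changes. So the new point is a maximizer that is not symmetric. This contradiction completes the proof. \qed

\end{document}
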